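# On Approximate Complete Linkage by Diameter: A Sharp Threshold in Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete linkage clustering repeatedly merges the two clusters whose union has the smallest diameter. Call a run $\gamma$-approximate if each merge is within a factor $\gamma$ of that diameter. For $N$ points in Euclidean space $\mathbb R^d$, we show that the dependence on the dimension changes abruptly at $\gamma=2^{1/4}$. For every fixed $\gamma>2^{1/4}$, a deterministic algorithm takes time $2^{O(d)}N\log\Phi$, where $\Phi$ is the spread of the data. For every fixed $\gamma<2^{1/4}$ and $\delta>0$, the Orthogonal Vectors Hypothesis excludes time $O(N^{2-\delta})$ already in dimension $O(\log\log N)$. Behind this lies an unconditional fact: below the threshold, an input can force doubly exponentially many clusters into one neighborhood, and above it this can always be avoided. For the $\ell_1$ norm the threshold is $\sqrt2$. If the error is measured on the largest distance *between* the two clusters, the lower bounds persist, but our singly exponential bound needs $\gamma>\sqrt2$ (for $\ell_1$, $\gamma>2$).

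## 1 Introduction

Hierarchical clustering is popular because it needs no number of clusters and returns an entire dendrogram. Its main drawback is the quadratic running time of the standard algorithms.

Schneider and Vlachos [18] proposed to explain the cost by one local property of the data: the number $B$ of objects that lie within a multiple of the length of a merge. If $B$ is small, each merge has few competitors. They pursued this for single and average linkage. For complete linkage clustering (CLC), the only fast method they cite is a heuristic.

For CLC, it is not clear that even low-dimensional data has small neighborhoods. A single far pair of points keeps two clusters apart, so many clusters can occupy the same region. In this work we determine how crowded a neighborhood must become and what this costs. The answer depends discontinuously on the error $\gamma$ allowed in the diameter of a merge.

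Let $\theta=2^{1/4}$ for the Euclidean norm and $\theta=\sqrt2$ for the $\ell_1$ norm. For fixed $\gamma$, our contributions are as follows.

* For $\gamma>\theta$, we compute a $\gamma$-approximate CLC deterministically in time $d\,2^{O(\Delta)}N\log\Phi$. Here $\Phi$ is the spread and $\Delta=O(d)$ is the doubling dimension of the data (Theorem 6.3).
* For $1\le\gamma<\theta$, there are inputs on which *every* $\gamma$-approximate run holds $2^{2^{\Omega(d)}}$ clusters in one neighborhood. For $\gamma>\theta$, our algorithm never holds more than $2^{O(d)}$ (Theorem 5.1).
* For $1\le\gamma<\theta$ and $\delta>0$, time $O(N^{2-\delta})$ in dimension $O(\log\log N)$ would refute the Orthogonal Vectors Hypothesis (Theorem 7.4). A doubly exponential dependence on $d$ is then necessary. It is also sufficient for every $\gamma>1$ (Theorem 6.4).

Thus, for polynomial spread and any dimension between $\omega(\log\log N)$ and $o(\log N)$, the complexity drops at $\theta$ from $N^{2-o(1)}$ (under the hypothesis) to $N^{1+o(1)}$.

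### 1.1 Overview

Consider the Euclidean case. Clusters of diameter $D$ with a common center have a union of diameter at most $\sqrt2D$. They may therefore be merged all at once as soon as the cheapest available merge costs $\sqrt2D/\gamma$. An input can *force* a merge only by making all alternatives $\gamma$ times more expensive. A forced cluster thus waits until the cheapest merge costs $\gamma D$. The two quantities coincide at $\gamma=2^{1/4}$.

Section 7 builds inputs in which all merges are forced, block by block, and every waiting period is slightly too short. Section 6 deals with arbitrary inputs, on which greedy merging may produce no waiting periods at all. Our algorithm looks ahead and sets aside small groups of clusters that witness an increase in diameter. Once no such group is left, all remaining clusters must eventually wait long enough. The groups set aside have short descriptions and can be merged in bulk for that reason.

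## 2 Related Work

Exact CLC takes $O(N^2)$ time once the distances are known [15]. For constant $d$, Krznaric and Levcopoulos [14] gave $O(N\log N)$ algorithms that are exact for $\ell_1$ and $\ell_\infty$ and approximate, with arbitrarily small error, for the other $\ell_p$ norms. Our results concern the dependence on $d$ that such bounds hide. For example, Theorem 7.4 implies that it is at least doubly exponential for exact CLC in $\ell_1$, under the stated hypothesis.

Approximate merges were studied in [1] for single, average and Ward's linkage in high dimensions. In low dimensions, [6] treats linkages with a packing property, including centroid and Ward's linkage. Single linkage has no threshold of our kind: the spanners of [10] give every fixed factor $\gamma>1$ in time $d\,2^{O(\Delta)}N\log N$.

Ackermann et al. [2] and Großwendt and Röglin [9] bound the *quality* of exact CLC by factors that are doubly exponential in $d$. We use the formulation of CLC by diameters from [2]. Theorem 6.4(a) rests on their idea of classifying clusters by the small balls they meet. It is in the spirit of [14] and is included for comparison.

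Quadratic conditional lower bounds for approximate closest pairs [12, 17] need at least logarithmic dimension. In much lower dimensions, furthest pairs and bichromatic closest pairs are hard to find exactly [7, 20], but easy to approximate within any constant factor. To our knowledge, no hardness result for constant-factor approximate CLC in sublogarithmic dimension has been published.

Our construction borrows two devices. The gap between nearly orthogonal and opposite vectors appears in the streaming lower bounds of [3]. Reusing coordinates periodically across scales goes back to Assouad [4].

## 3 Preliminaries

The input is a set $\mathcal P$ of $N$ distinct points with distance $D$. One distance evaluation takes time $O(d)$. The spread $\Phi$ is the ratio of the largest to the smallest distance, taken to be at least 2.

A *run* starts from singletons and performs $N-1$ merges. At any moment, its *height* is
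$$h:=\min\{\operatorname{diam}(A\cup A') : A\ne A' \text{ are current clusters}\}.$$
The height never decreases.

**Definition 1.** A run is *$\gamma$-approximate* if every merge of clusters $A,A'$ satisfies $\operatorname{diam}(A\cup A')\le\gamma h$.

One may replace $\operatorname{diam}(A\cup A')$ throughout by the *cross distance* $\max_{P\in A,Q\in A'}D(P,Q)$. We call this the *cross rule*. For $\gamma=1$, both rules give classical CLC [8].

For $\gamma>1$ the cross rule is stricter. Indeed, the smallest cross distance never decreases and is at most $h$, and any two points of $A\cup A'$ were a cross pair in the present merge or an earlier one. Hence our lower bounds hold for both rules. We use Definition 1 unless we say otherwise.

The doubling dimension $\Delta\ge1$ is the least number such that every ball in $\mathcal P$ can be covered by $2^\Delta$ balls of half the radius. A ball of radius $O(r)$ then contains at most $2^{O(\Delta)}$ points with mutual distances $\Omega(r)$. In a $d$-dimensional normed space, $\Delta=O(d)$. Constants in the $O$-notation may depend on $\gamma$.

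We use Jung's theorem [11].

**Theorem 3.1.** *A finite Euclidean set $S$ lies in a ball of radius $\operatorname{diam}(S)/\sqrt2$ whose center belongs to the convex hull of $S$.*

Only Theorem 7.4 uses the following hypothesis. It follows from the randomized Strong Exponential Time Hypothesis [19].

**Orthogonal Vectors Hypothesis (OVH).** For every $\delta>0$ there is a constant $c$ for which no randomized algorithm solves the following problem in time $O(n^{2-\delta})$: given sets $U,V\subseteq\{0,1\}^{\lceil c\log n\rceil}$ with $n$ vectors in total, decide whether some $u\in U$ is orthogonal to some $v\in V$.

## 4 Partitioning of Data

In Sections 4 and 6, either the data is Euclidean and $\theta=2^{1/4}$, or it lies in an arbitrary metric space and $\theta=\sqrt2$. Let $w$ be a sufficiently large integer constant and put $q:=\theta^{1/w}$.

A *$\rho$-net* is a subset of $\mathcal P$ with mutual distances above $\rho$, together with a map $\pi$ that sends each point to a net point within distance $\rho$. The following construction is standard [10, 13].

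**Lemma 4.1.** *Fix a constant $C\ge4$. Suppose we have a $\rho$-net and, for each net point, the list of net points within distance $C\rho$. The same data for $\rho/2$ can be computed in time $d\,2^{O(\Delta)}N$.*

*Proof.* Scan the points. Assign each to an already selected point within distance $\rho/2$, and select it if there is none. Points within distance $C\rho/2$ have old representatives within distance $C\rho/2+2\rho\le C\rho$. Each old net point has $2^{O(\Delta)}$ neighbors and represents $2^{O(\Delta)}$ selected points. So every search inspects $2^{O(\Delta)}$ candidates. ∎

We start from a net with one point and halve $\rho$ until all points are selected, followed by $O(1)$ further halvings. This gives nets for all required scales in $O(\log\Phi)$ rounds.

Our algorithms work in *phases*. A phase has a radius $r$ and thresholds $t_j:=rq^j$. It uses a $\rho$-net with $(t_0-t_{-1})/4<\rho\le(t_0-t_{-1})/2$. The *level* of a set $S$ is
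$$\operatorname{lev}(S):=\min\{j\ge0:\operatorname{diam}\pi(S)\le t_j\}.$$
Applying $\pi$ changes a distance by at most $t_0-t_{-1}$. Therefore, for $j\ge0$,
$$\operatorname{lev}(S)\le j\ \Rightarrow\ \operatorname{diam}(S)\le t_{j+1},\qquad \operatorname{lev}(S)>j\ \Rightarrow\ \operatorname{diam}(S)>t_{j-1}.\tag{4.1}$$

The clusters present at the start of a phase are its *atoms*. We maintain three conditions.

* **(R1)** Every atom has diameter at most $t_{-1}$, and hence level 0.
* **(R2)** Every union of two atoms has diameter greater than $t_{-3}$.
* **(R3)** Every ball of radius $r$ meets at most $\beta$ atoms.

The first radius is the first scale at which all points are net points. The conditions then hold for singletons with $\beta=2^{O(\Delta)}$. A phase consists of steps $j=0,\dots,J$ for a constant $J\ge w$, and the next radius is $r':=t_{J+2}$. By (R2), only one cluster remains after $O(\log\Phi)$ phases.

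**Lemma 4.2.** *Assume (R1) and (R2), and suppose that for some $k\ge0$:*

1. *every cluster created in step $j$ has level at most $j+k$;*
2. *after step $j$, every union of two clusters has level greater than $j$;*
3. *after step $J$, every cluster has level at most $J$.*

*Then all merges of the phase are $q^{k+4}$-approximate, and (R1) and (R2) hold for $r'$.*

*Proof.* During step $j$ we have $h>t_{j-3}$. This follows from (R2) for $j=0$, and from assumption 2 and (4.1) otherwise. A cluster created in this step has diameter at most $t_{j+k+1}$. After step $J$, clusters have diameter at most $t_{J+1}=r'/q$, and unions have diameter greater than $t_{J-1}=r'/q^3$. ∎

The difficulty is to restore (R3). For this we give clusters *signatures*. A signature of $A$ is a list of points from $\pi(A)$.

**Lemma 4.3.**

*(a) Fix $k\ge0$. Each cluster of level at most $k$ can be given a* center signature *of constant length, such that any union of these clusters with equal signatures has level at most $k+2w+1$.*

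*(b) Fix $k\ge16w$. Let the* atom signature *of a cluster list one net point from each of its atoms. Any union of clusters of level $k$ with equal atom signatures has level at most $k+w$.*

Part (a) uses Maurey's sampling argument [16]; compare the core-sets of [5]. It is the only place where the algorithm uses Euclidean geometry.

*Proof.* (a) In a general metric space, take any one point of $\pi(A)$. The net points of the union then have diameter at most $2t_k=t_{k+2w}$.

In the Euclidean case, $\pi(A)$ lies in a ball of radius $R=t_k/\sqrt2$ whose center is a convex combination of $\pi(A)$. Sample $m:=\lceil(q-1)^{-2}\rceil$ points independently according to this combination. Their mean has expected squared distance at most $R^2/m$ from the center. So there is a list of $m$ points whose mean is within $qR$ of every point of $\pi(A)$. Take any such list. The net points of the union have diameter at most $2qR=t_{k+2w+1}$.

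(b) The signature has diameter at most $t_k$, and by (R1) every net point of the union is within $r$ of it. Since $t_k\ge16r$, the diameter is at most $t_k+2r\le\frac98t_k\le t_{k+w}$. ∎

To *collapse* a family of clusters means to merge those with equal signatures. We call the resulting clusters *groups*. A cluster with a unique signature is a group by itself.

**Lemma 4.4.** *Suppose that a phase satisfies assumption 3 of Lemma 4.2 and performs $O(1)$ collapses with signatures of length $O(1)$. If every final cluster contains a group, then (R3) holds for $r'$ with $\beta=2^{O(\Delta)}$, whatever the previous value of $\beta$.*

*Proof.* A group is determined by its collapse and its signature, and different final clusters contain different groups. If a cluster meets a ball of radius $r'$, then its net points lie in the concentric ball of radius $3r'$. That ball has $2^{O(\Delta)}$ net points, so it supports $2^{O(\Delta)}$ signatures. ∎

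## 5 Data Properties

The parameter of [18] counts the points near a merge. For CLC we count clusters.

**Definition 2.** The *crowding* of a run is the largest number of clusters that, just before some merge, meet a ball of radius $h$ around a data point. Let $B(\mathcal P,\gamma)$ be the smallest crowding of a $\gamma$-approximate run on $\mathcal P$.

**Theorem 5.1.** *Fix $\gamma$ and consider the Euclidean or the $\ell_1$ norm.*

*(a) If $\gamma>\theta$, then $B(\mathcal P,\gamma)\le2^{O(d)}$ for all $\mathcal P\subset\mathbb R^d$.*

*(b) If $\gamma>1$, then $B(\mathcal P,\gamma)\le2^{2^{O(d)}}$ for all $\mathcal P\subset\mathbb R^d$.*

*(c) If $1\le\gamma<\theta$, then for every large $d$ some $\mathcal P\subset\mathbb R^d$ has $B(\mathcal P,\gamma)\ge2^{2^{\Omega(d)}}$.*

Before any merge of a phase we have $h=O(r)$, and all clusters are unions of atoms. So an algorithm that maintains (R3) has crowding at most $2^{O(\Delta)}\beta$. Parts (a) and (b) will therefore follow from Theorems 6.3 and 6.4. Part (c) is proved in Section 7.1.

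## 6 Complete Linkage above the Threshold

Fix $\gamma>\theta$ and choose $w$ with $\theta q^5\le\gamma$. Put $F:=16w$ and $J:=F+2w$.

A phase begins by planning. It partitions the atoms into *pieces* and gives each piece a binary tree of future merges. Initially, every atom is a piece.

**Definition 3.** A *chain* is a sequence of pieces $S_1,\dots,S_m$, $m\ge1$, such that:

* $\operatorname{lev}(S_1)<\dots<\operatorname{lev}(S_m)<F$;
* $\operatorname{lev}(S_{i+1})\le\operatorname{lev}(S_i)+w$ for all $i<m$;
* $\operatorname{lev}(S_1\cup\dots\cup S_i)=\operatorname{lev}(S_i)$ for all $i$.

The level of the chain is $\operatorname{lev}(S_m)$.

Two chains without a common piece, of levels $\ell\le\ell'$, *can be joined* if their union has a level $y$ with
$$\ell'<y\le\ell+w.\tag{6.1}$$
Joining replaces all their pieces by the union. The tree of the new piece keeps the old trees, merges the pieces of each chain in order, and finally merges the two chains. Each join reduces the number of pieces, so planning terminates.

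The actual merges are made afterwards. A piece is assembled according to its tree and is then *released*. Each released cluster is either *free* or *settled*.

**Algorithm 1: One phase of Lookahead-CLC**

```
1  while two chains can be joined: join them           {planning only}
2  for j = 0, ..., J:
3      in all trees, perform bottom-up the remaining merges
           whose result has level at most j + w
4      release the pieces of level j and mark them free
5      if j >= F: collapse the pieces just released by atom signatures
6      collapse the free clusters of level at most k := j - w
           by center signatures
7      mark the groups of lines 5 and 6 settled
8      while two released clusters have a union of level at most j:
9          merge them; the result is free if both were, else settled
```

### 6.1 Analysis of the algorithm

**Lemma 6.1.** *Every piece has level less than $F+w$ and contains $O(1)$ atoms. After step $j$, every unreleased cluster has level greater than $j$.*

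The second statement is the purpose of looking ahead. An unreleased cluster is already so wide that no merge involving it is due.

*Proof.* The bound on the level follows from (6.1). A join combines at most $2F$ pieces, all of smaller level than the result. By induction, a piece of level $y$ has at most $(2F)^y$ atoms.

By Definition 3 and (6.1), the level of a tree node exceeds the level of each child by at most $w$. After step $j$, an unreleased cluster is a node in the tree of a piece of level greater than $j$. Either it is the root, or its parent has level greater than $j+w$. In both cases its own level exceeds $j$. ∎

The next lemma is the core of the analysis.

**Lemma 6.2.** *During lines 8–9, every free cluster $A$ has the following property: each piece of $A$ belongs to a chain of level $\operatorname{lev}(A)$ that consists of pieces of $A$. In particular, $\operatorname{lev}(A)<F$.*

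If a merge of free clusters raised the level, two chains would witness this, and planning would already have joined them.

*Proof.* A piece that is still free after line 7 has level less than $F$, so it is a chain by itself. It remains to show that line 9 preserves the property.

Suppose that step $j$ merges free clusters $A,A'$ of levels $\ell\le\ell'$, and let $y:=\operatorname{lev}(A\cup A')$. After line 7, all free clusters have level greater than $j-w$, and merging does not lower levels. Hence
$$\ell'\le y\le j<\ell+w.$$

Assume $y>\ell'$. The diameter of $\pi(A\cup A')$ is then attained between a piece $S$ of $A$ and a piece $S'$ of $A'$. Take a chain of level $\ell$ in $A$ through $S$, and a chain of level $\ell'$ in $A'$ through $S'$. Their union contains $S\cup S'$ and lies in $A\cup A'$, so it has level $y$. By (6.1) they can be joined. This contradicts the termination of line 1. Thus $y=\ell'$.

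The chains of $A'$ therefore still have the required level. So do the chains of $A$ if $\ell=\ell'$. If $\ell<\ell'$, let $T$ be the last piece of a chain of level $\ell'$ in $A'$, and append $T$ to each chain of level $\ell$ in $A$. We have $\ell<\operatorname{lev}(T)\le\ell+w$ and $\operatorname{lev}(T)<F$. The union of the extended sequence lies between $T$ and $A\cup A'$, so it has level $\ell'$. The extended sequence is therefore a chain of level $y$. ∎

**Theorem 6.3.** *For every fixed $\gamma>\theta$, Lookahead-CLC computes a $\gamma$-approximate run in time $d\,2^{O(\Delta)}N\log\Phi$ and maintains (R3) with $\beta=2^{O(\Delta)}$.*

*Proof. Approximation.* We verify Lemma 4.2 with $k=w+1$. Assumption 1 is explicit for lines 3 and 9, and follows from Lemma 4.3 for lines 5 and 6. Assumption 2 follows from line 8 if both clusters are released, and from Lemma 6.1 otherwise.

By Lemma 6.1, all pieces are released by step $F+w-1$. Those of level at least $F$ are settled immediately. By Lemma 6.2, every other free cluster has level at most $F-1$, so line 6 of step $F+w-1$ collapses all that remain. After this step, every cluster is settled.

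Consequently, no collapse produces a level above $(F+w-1)+(w+1)=J$. Neither do lines 3 and 9, which gives assumption 3. The approximation factor is $q^{w+5}=\theta q^5\le\gamma$.

*Condition (R3).* Every settled cluster contains a group, and atom signatures have constant length by Lemma 6.1. So Lemma 4.4 applies.

*Running time.* Store every cluster and every piece by its set of net points. At each net point, store the clusters and pieces that use it. All these sets have diameter $O(r)$. Hence each has $2^{O(\Delta)}$ net points and, by (R3), only $2^{O(\Delta)}$ clusters and pieces within distance $O(r)$. The lists of Lemma 4.1 find them, for a large enough constant $C$.

For line 1, keep a queue of pieces. Examine a piece that still exists by trying all pairs of sequences of at most $F$ nearby pieces that involve it. There are $2^{O(\Delta)}$ such pairs. If a join is found, perform it and enqueue the new piece. No join is missed, because a join among the final pieces would have been found when the youngest of them was examined. At most $2N$ pieces are examined.

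Lines 8–9 are implemented with a queue in the same way. A signature is found by trying $2^{O(\Delta)}$ lists, and only nearby clusters can share it. Thus a phase takes time $d\,2^{O(\Delta)}N$, and there are $O(\log\Phi)$ phases. ∎

The algorithm need not know $\Delta$. Its thresholds are algebraic numbers of constant degree, so for integer coordinates all comparisons can be made in integer arithmetic.

### 6.2 Algorithms without lookahead

Simpler algorithms give weaker bounds, but they also satisfy the cross rule.

**Theorem 6.4.** *Under the cross rule, a $\gamma$-approximate run can be computed in time $d\,\beta^{O(1)}N\log\Phi$ while maintaining (R3) with:*

*(a) $\beta=2^{2^{O(\Delta)}}$, for every fixed $\gamma>1$;*

*(b) $\beta=2^{O(\Delta)}$, for every fixed $\gamma>\theta^2$.*

*Proof.* Let $J:=2w+1$. In step $j$, merge clusters $A,A'$ as long as the cross distance of $\pi(A)$ and $\pi(A')$ is at most $t_j$. For (b), begin step 0 by collapsing all atoms by center signatures with $k=0$. All levels remain at most $J$.

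The proof of Lemma 4.2 applies with cross distances in (R2) and in assumption 2. It gives the factors $q^4$ and $\theta^2q^5$, which are at most $\gamma$ for large $w$.

After step $J$, no two clusters have the same set of net points. Counting the subsets of the net points in a ball of radius $3r'$ gives (a). Lemma 4.4 gives (b). The implementation is the same as before. ∎

## 7 Complete Linkage below the Threshold

We treat the $\ell_p$ norms for $p=1$ and $p=2$ together. In both cases $\theta^p=\lambda$, where $\lambda:=\sqrt2$. Fix $1\le\gamma<\theta$ and choose $0<\zeta\le1/20$ with
$$\gamma^p(1+\zeta)<(1-\zeta)^2\lambda.\tag{7.1}$$
We also use a small constant $\eta>0$ and a large integer constant $W$ with $\lambda^{-W}\le\zeta$. Both are fixed in Lemma 7.1 and depend only on $\zeta$.

The construction takes an integer $d_1\ge1$ and *words* $\sigma^1,\dots,\sigma^n\in\{-1,0,1\}^K$, where $K\ge2$. Two words $\sigma,\tau$ *conflict* if $\sigma_i\tau_i=-1$ for some $i$. Each word will yield a set of points, which we call its *tree*. All trees occupy nearly the same region, and conflicts keep them from mixing.

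**Offsets.** Let $g:=\lceil n^{1/d_1}\rceil$ and choose distinct $y_1,\dots,y_n\in\{0,3,\dots,3(g-1)\}^{d_1}$. Let $H$ be the least integer with $\zeta\lambda^H\ge9d_1g^2$. For $u\ne v$,
$$\lambda^3<3\le\|y_u-y_v\|^p\le\zeta\lambda^H.\tag{7.2}$$

**Addresses.** Use the alphabet $I:=\{1,\dots,K\}\times\{0,\dots,W-1\}$. An *address* is a sequence $a\in I^H$, padded with a fixed letter beyond position $H$. Its *window* at position $j$ is $(a_j,\dots,a_{j+W})$.

**Directions.** Assign a vector $v_L\in\{-1,1\}^{d_0}$ to every label $L\in\{0,1\}\times I^{W+1}$, so that any two differ in a fraction of coordinates between $(1-\eta)/2$ and $(1+\eta)/2$. By Hoeffding's inequality, one vector excludes at most a fraction $2e^{-\eta^2d_0/2}$ of all candidates. A greedy choice therefore succeeds with $d_0=O(\log K)$, in time $K^{O(1)}$.

For a word $\sigma$, an address $a$ and a position $j\le H$, write $a_j=(i,s)$ and let $\omega$ be the window at $j$. If $s\ge1$, let $\tilde\omega$ be $\omega$ with the letters $a_{j+s}$ and $a_{j+s+1}$ exchanged. If $s=0$, let $\tilde\omega:=\omega$. Define
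$$f_j(\sigma,a):=\begin{cases}v_{(0,\omega)}&\text{if }\sigma_i=0,\\ v_{(1,\omega)}&\text{if }\sigma_i=1,\\ -v_{(1,\tilde\omega)}&\text{if }\sigma_i=-1.\end{cases}$$
The exchange never moves the first letter $(i,s)$, so it can be undone from the label and the sign. This gives two facts.

* **(F1)** If $f_j(\sigma,a)=f_j(\tau,b)$, then $a$ and $b$ have the same window at $j$.
* **(F2)** If $f_j(\sigma,a)=-f_j(\tau,b)$, then $\sigma$ and $\tau$ conflict.

**Points.** Put $\mu_1:=\lambda$ and $\mu_j:=\lambda^j-\lambda^{j-1}$ for $j\ge2$, so that $\mu_1+\dots+\mu_j=\lambda^j$. Take $W$ copies of $\mathbb R^{d_0}$ and place $f_j$ in copy $j\bmod W$. Let
$$x(\sigma,a):=\sum_{j=1}^H\frac12\Big(\frac{2\mu_j}{d_0}\Big)^{1/p}f_j(\sigma,a).$$
Tree $u$ consists of the points $(x(\sigma^u,a),y_u)$ for $a\in I^H$. Altogether,
$$N=n(KW)^H,\qquad d=Wd_0+d_1=O(\log K)+d_1.\tag{7.3}$$

### 7.1 Analysis of the construction

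Given $(\sigma,a)$ and $(\tau,b)$, let $\chi_j$ be 0 if their directions at position $j$ are equal, 2 if they are opposite, and 1 otherwise. Put $\Psi:=\sum_j\mu_j\chi_j$.

**Lemma 7.1.** *For sufficiently small $\eta$ and large $W$,*
$$(1-\zeta)\Psi\le\|x(\sigma,a)-x(\tau,b)\|^p\le(1+\zeta)\Psi.$$

*Proof.* For the $j$-th term of the difference, the $p$-th power of the norm is within a factor $1\pm\eta$ of $\mu_j\chi_j$.

Consider one copy of $\mathbb R^{d_0}$ and its highest position $j$ with $\chi_j\ne0$, if there is one. We have $\mu_j\ge\lambda^j/4$, and $\mu_k\chi_k\le2\lambda^k$ for every $k$. So the terms at $j-W,j-2W,\dots$ have total norm $O(\lambda^{-W/2})$ times the norm of term $j$. Their contribution to $\Psi$ is $O(\lambda^{-W})\mu_j$.

The contributions of this copy to $\Psi$ and to the $p$-th power of the distance thus agree up to a factor $1\pm O(\eta+\lambda^{-W/2})$, with an absolute constant. Sum over the copies. ∎

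By (F1) and (7.2), any two of the $N$ points are at distance at least $1/2$.

A *$j$-block* is the set of all points of one tree with given letters $a_{j+1},\dots,a_H$. Thus 0-blocks are points and $H$-blocks are trees.

**Lemma 7.2.** *Let $1\le j\le H$.*

*(a) Every $j$-block has $\operatorname{diam}^p\le(1+\zeta)\lambda^j$.*

*(b) Let $A,A'$ be $(j-1)$-blocks in different $j$-blocks. If they lie in the same tree, or in trees with conflicting words, then $\operatorname{diam}(A\cup A')^p\ge(1-\zeta)^2\lambda^{j+1}$.*

*(c) The union of two trees has $\operatorname{diam}^p\ge2(1-\zeta)\lambda^H$ if their words conflict, and $\operatorname{diam}^p\le(1+2\zeta)\lambda^H$ otherwise.*

The windows separate blocks whose addresses differ above position $j$. The signs separate blocks with equal addresses. The exchanges handle the remaining case.

*Proof.* (a) Within a $j$-block, $\chi_k=0$ for $k>j$. By (F2), $\chi_k\le1$ for all $k$. Hence $\Psi\le\lambda^j$.

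(b) Let $\sigma,\tau$ be the words of $A,A'$. The blocks fix the letters $a_k$ and $b_k$ for $k\ge j$, and we may choose the others. By Lemma 7.1, it suffices to reach $\Psi\ge(1-\zeta)\lambda^{j+1}$.

*Case 1: $a_m\ne b_m$ for some $m>j$.* The windows differ at all positions from $\max(1,m-W)$ to $m$. By (F1), $\Psi\ge(1-\zeta)\lambda^m$.

If Case 1 does not apply, the blocks lie in different trees. For $j\le2$, the claim then follows from (7.2). So let $j\ge3$, and assume by symmetry that $\sigma_i=1$ and $\tau_i=-1$.

*Case 2: $a_j=b_j$.* Choose $a_k=b_k=(i,0)$ for all $k<j$. The directions at these positions are opposite, so $\Psi\ge2\lambda^{j-1}=\lambda^{j+1}$.

*Case 3: $a_j\ne b_j$.* Choose $a_{j-1}:=b_j$ and $b_{j-1}:=a_j$. For $\max(1,j-W)\le k\le j-2$, choose $a_k=b_k=(i,\,j-1-k)$. Choose the remaining letters arbitrarily.

By (F1), $\chi_j\ge1$ and $\chi_{j-1}\ge1$. At each of the chosen positions $k$, the two windows differ exactly by exchanging positions $j-1$ and $j$. This is the exchange that the letter $b_k$ prescribes, so the directions are opposite. Therefore
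$$\Psi\ge(\lambda^j-\lambda^{j-2})+2(\lambda^{j-2}-\lambda^{j-W-1})\ge\Big(\frac32-\sqrt2\,\zeta\Big)\lambda^j>\lambda^{j+1}.$$

(c) If the words conflict at $i$, use the address with all letters $(i,0)$ in both trees. Then $\Psi=2\lambda^H$. Otherwise (F2) gives $\Psi\le\lambda^H$ for all pairs, and the offsets add at most $\zeta\lambda^H$. ∎

**Lemma 7.3.** *If every two of the $n$ words conflict, then every $\gamma$-approximate run passes through the partition into trees.*

*Proof.* We show by induction on $j$ that the run passes through the partition into $j$-blocks. This holds for $j=0$.

Suppose that every current cluster is a union of $(j-1)$-blocks inside one $j$-block, and that some $j$-block is incomplete. By Lemma 7.2(a), $h^p\le(1+\zeta)\lambda^j$. By Lemma 7.2(b) and (7.1), a merge across two $j$-blocks would have diameter greater than $\gamma h$. So merges stay inside $j$-blocks until all of them are complete. ∎

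*Proof of Theorem 5.1(c).* Use all $2^K$ words in $\{-1,1\}^K$ and $d_1=1$. By (7.3), we can take $K=2^{\Omega(d)}$, padding with zero coordinates if necessary. When the clusters are the trees, Lemma 7.2(c) gives $h^p\ge2(1-\zeta)\lambda^H$.

Let $a$ be the address with all letters $(1,0)$. The vector $x(\sigma,a)$ is the same for all words with $\sigma_1=1$. By (7.2), these $2^{K-1}$ trees meet one ball of radius $h$ around a data point. ∎

### 7.2 Lower bound on the running time

**Theorem 7.4.** *Assume OVH, and consider the Euclidean or the $\ell_1$ norm. For all $1\le\gamma<\theta$ and $\delta>0$ there is a constant $C$ such that no randomized algorithm computes a $\gamma$-approximate run in time $O(N^{2-\delta})$ for $d\le C\log\log N$. This holds even for integer coordinates of $O(\log N)$ bits and spread $N^{o(1)}$. In particular, time $2^{2^{o(d)}}N^{2-\delta}\Phi^{O(1)}$ is impossible.*

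Every vector becomes a tree of small size. The first merge between two trees reveals whether an orthogonal pair exists.

*Proof.* We may assume $\delta\le1$. Take an instance $U,V$ with $n$ vectors of length $\lceil c\log n\rceil$. Give each vector a distinct name $e\in\{-1,1\}^{\lceil\log n\rceil}$. Map $u\in U$ to the word $(u,e,\mathbf 0)$ and $v\in V$ to the word $(-v,\mathbf 0,e)$. Words from the same side always conflict. Words from different sides conflict exactly when the vectors are not orthogonal.

*Correctness.* In a $\gamma$-approximate run, consider the first merge of clusters from different trees. Answer "no orthogonal pair" exactly when these clusters are two whole trees with conflicting words.

If there is no orthogonal pair, Lemma 7.3 shows that we give this answer. If there is one, its two trees contain two different clusters just before this merge. By Lemma 7.2(c),
$$\gamma^ph^p\le\sqrt2\,(1+2\zeta)\lambda^H<2(1-\zeta)\lambda^H.$$
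So the merge cannot join two whole trees with conflicting words.

*Size.* Logarithms are to base 2. Put $C_1:=36/\delta$ and $d_1:=\lceil C_1\log\log n\rceil$. Since $g\le2n^{1/d_1}$,
$$H\le\frac{4\log n}{d_1}+O(\log d_1).$$
For large $n$ we have $KW\le(\log n)^2$. By (7.3),
$$n\le N\le n^{1+8/C_1+o(1)}\le n^{1+\delta/4}.$$
Also $d\le C\log\log N$, where $C$ depends on $\gamma$ and $\delta$ but not on $c$.

All distances lie between $1/2$ and $O(\lambda^H)=n^{o(1)}$. Scale the coordinates by a large constant multiple of $d$ and round them to integers. This changes distance ratios by an arbitrarily small constant factor. The comparisons with $\gamma h$ above and in Lemma 7.3 hold with constant slack, so they remain valid.

*Time.* Building the points and inspecting the run take time $N^{1+o(1)}$. An $O(N^{2-\delta})$ clustering algorithm would therefore solve Orthogonal Vectors in time $O(n^{2-\delta/2})$ for every $c$, contradicting OVH. The last statement follows because $2^{2^{o(d)}}\Phi^{O(1)}=N^{o(1)}$ on these instances. ∎

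## 8 Limitations

We do not decide the case $\gamma=\theta$. Under the cross rule, Theorems 6.4 and 7.4 place the threshold between $\theta$ and $\theta^2$, and its exact value remains open. The constant in the exponent of Theorem 6.3 is very large and grows as $\gamma$ approaches $\theta$. We have not implemented the algorithm and make no claim about its practical speed.
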